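\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Km}{\mathbf{K}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{theorem}{Theorem}
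\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Sampling Theorem for Non-Gaussian Random Fields on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling theory of graph signals can be read as inference in a Gaussian random field, but class labels, to which it is often applied, are not Gaussian. We extend the theory to attractive pairwise random fields. These include ferromagnetic Ising models with arbitrary external fields and thresholded Gaussian fields with Laplacian precision. We show that the Gaussian MAP formula, given the signal covariance and $n$ uniformly random samples, has mean squared error at most $5(m/n)^{1/3}(3+\ln(n/m))$ above that of exact Bayes inference from any $m$ adaptively chosen bits. A similar bound holds for bandlimited reconstruction. We then show that if some active learner reaches classification error $\varepsilon$ with $m$ queries, the nearest neighbour rule reaches $5\varepsilon+2m/n$ with $n$ random labels, and that the order $m/n$ is optimal. The bounds do not depend on the graph, its size or the temperature. They imply that such labels can be recovered from few samples if and only if their covariance is close to low rank. The proofs use a new entropy inequality for ferromagnets.
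\end{abstract}

\noindent\textbf{Index Terms}--- Graph signal processing, Sampling theorem, Ising model, Markov random field, Active learning

\section{Introduction}

A graph signal assigns a value to each node of a graph, and sampling theory asks when these values can be recovered from a small subset of nodes. The standard answer assumes that the signal is bandlimited, i.e., that it lies in a known subspace of low dimension~\cite{Pesenson,Anis}. The samples can then be chosen in advance and the reconstruction is linear. This approach works well in active semi-supervised classification, where the signal is a class indicator~\cite{GaddeKDD}.

Gadde and Ortega~\cite{GaddeOrtega} showed that bandlimited reconstruction is MAP inference in a Gaussian random field (GRF) with a low rank covariance. They explained its success in classification by the expectation that the true covariance of the labels is nearly low rank. They also proposed extending the theory to non-Gaussian models, which describe labels more faithfully.

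Such an extension has to overcome three difficulties. 1.~The Bayes estimator is no longer linear, and the covariance no longer determines its error. 2.~A learner can gain by choosing each sample after seeing the earlier ones, as in binary search. 3.~Recovery from few samples need not have anything to do with rank. For example, the $2^m-1$ nontrivial parities of $m$ fair bits are determined by $m$ samples. Yet they are uncorrelated, so linear reconstruction needs exponentially many.

We show that these effects are limited whenever the edges of the graph favour agreement between their endpoints. Our contributions are as follows. We define a class of attractive random fields that contains the usual binary label models on graphs. We prove that in this class, linear reconstruction from non-adaptive samples matches every adaptive and nonlinear method to any prescribed accuracy, with an oversampling factor that depends on that accuracy alone (Theorem~\ref{th:main}). For classification error we prove a bound with small constants and the optimal dependence on oversampling (Theorem~\ref{th:nn}). It follows that the low rank covariance expected in~\cite{GaddeOrtega} is necessary for \emph{any} method to succeed with few labels (Corollary~\ref{cor:nyquist}). We do not determine the best exponent in Theorem~\ref{th:main}. We prove $1/3$, up to a logarithm, and show that it cannot exceed $1/2$.

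\section{Sampling of Random Graph Signals}

\subsection{Notation}

Let $\Vc=\{1,\ldots,N\}$ be the nodes of an undirected weighted graph with Laplacian $\Lm$. The signal is a random vector $\fv\in[0,1]^N$ with mean $\bar\fv$ and covariance $\Km$. It is \emph{binary} if $\fv\in\{0,1\}^N$. Subscripts $\Sc\subseteq\Vc$ select sub-vectors and sub-matrices, $\Am^+$ is a pseudo-inverse, and $\ev_v$ is a coordinate vector. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats. We write $H_b(p)$ and $\kl(p,q)$ for the entropy and relative entropy of Bernoulli laws.

Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $\Km$, and let $\Pm_r$ project onto the first $r$ eigenvectors. We use these eigenvectors as the Fourier basis. For the GRF of~\cite{GaddeOrtega}, whose covariance is $(\Lm+\delta\Id)^{-1}$, this convention gives the eigenvectors of $\Lm$. For other models the two bases may differ. The energy per node outside bandwidth $r$ is
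\[
T(r)=\frac1N\sum_{i>r}\sigma_i .
\]
The mean squared error of an estimate $\hat\fv$ is $\frac1N\E\|\fv-\hat\fv\|^2$. If $\fv$ and $\hat\fv$ are binary, this is the expected fraction of misclassified nodes.

\subsection{Reconstruction Rules and the Bayes Benchmark}

We study three rules. Each uses only $\bar\fv$ and $\Km$, and each chooses its samples in advance.

\emph{Gaussian MAP estimation.} Treating $\fv$ as a GRF gives
\begin{equation}
\hat\fv=\bar\fv+\Km_{\Vc\Sc}(\Km_\Sc)^+(\fv_\Sc-\bar\fv_\Sc).
\label{eq:map}
\end{equation}
For any law of $\fv$, this is the best affine function of $\fv_\Sc$. Its error is $1/N$ times the trace of the Gaussian predictive covariance, which is the $V$-optimality criterion of~\cite{Ji}. Let $E_{\rm G}(n)$ be the average error when $\Sc$ consists of $n$ nodes drawn uniformly with replacement. Since $\hat\fv-\bar\fv$ lies in a subspace of dimension at most $n$ determined by $\Sc$,
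\begin{equation}
E_{\rm G}(n)\ge T(n).
\label{eq:rank}
\end{equation}

\emph{Bandlimited reconstruction.} Choose $r$ to minimize $T(r)+r/n$. Draw $v_1,\ldots,v_n$ independently with probabilities $\alpha_v=(\Pm_r)_{vv}/r$, as in~\cite{Puy}, and low pass filter the weighted samples:
\[
\hat\fv=\bar\fv+\frac1n\sum_{j=1}^n\frac{f_{v_j}-\bar f_{v_j}}{\alpha_{v_j}}\,\Pm_r\ev_{v_j}.
\]
If $r=0$, output $\bar\fv$. Given $\fv$, the vector $\hat\fv-\bar\fv$ has mean $\Pm_r(\fv-\bar\fv)$ and total variance at most $\frac rn\|\fv-\bar\fv\|^2$. So the error of this rule satisfies
\begin{equation}
E_{\rm BL}(n)\le\min_r\,\big[T(r)+r/n\big].
\label{eq:bl}
\end{equation}

\emph{Nearest neighbour.} For binary $\fv$, predict $f_v$ by whichever of the sampled labels and the constants $0$ and $1$ has the smallest prior probability of disagreeing with $f_v$. Let $E_{\rm NN}(n)$ be the error with $n$ uniform samples.

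The competitor is allowed much more. An \emph{$m$-bit observation} is any finitely valued random variable $Y$ with $I(\fv;Y)\le m\ln2$. By the chain rule, this covers the transcript of a learner that asks $m$ binary questions on average. The learner may be adaptive and randomized, and the answers may be noisy. The Bayes error given $Y$ is
\[
\mmse(Y)=\frac1N\,\E\big\|\fv-\E[\fv\mid Y]\big\|^2 .
\]

\section{Attractive Model for Graph Signals}
\label{sec:model}

A \emph{ferromagnet} is a random vector $\xv$ of finitely many spins $x_i\in\{0,1\}$ with law
\begin{equation}
\mu(\xv)\propto\exp\Big(-\sum_{i<j}w_{ij}|x_i-x_j|+\sum_i h_ix_i\Big),\qquad w_{ij}\ge0 .
\label{eq:ising}
\end{equation}
The interaction is the Laplacian quadratic form restricted to binary signals. The fields $h_i$ are arbitrary and may have both signs, so they can encode evidence from node features.

We call $\fv$ \emph{attractive} if it is a limit in distribution of signals $\Am\xv$, where $\xv$ is a ferromagnet and each row of $\Am$ is a probability vector. Both $\Am$ and $\xv$ may vary along the sequence, and there may be any number of unobserved spins. The class is closed under limits in distribution and under taking sub-vectors. It also contains continuous models, by the encoding of Ishikawa~\cite{Ishikawa}.

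\begin{proposition}
Let $\zv\in\mathbb R^N$ have density proportional to $\exp\big(-\sum_{u<v}V_{uv}(z_u-z_v)-\sum_vV_v(z_v)\big)$, where the $V_{uv}$ are convex and the $V_v$ are continuous real functions. If $\phi_v:\mathbb R\to[0,1]$ are nondecreasing, then $f_v=\phi_v(z_v)$ defines an attractive signal.
\end{proposition}

\begin{proof}
By truncation and Riemann sums, $\zv$ is a limit in distribution of the same model restricted to uniform grids $a_0<\dots<a_k$. Each $\phi_v$ has countably many discontinuities, so it suffices to treat a grid.

Put $x_{v,j}=\one[z_v\ge a_j]$ for $1\le j\le k$. Then $V_v(z_v)$ is affine in these spins. The term $V_{uv}(z_u-z_v)$ is an affine function plus $\sum_{j,l}c_{jl}x_{u,j}x_{v,l}$. Here $c_{jl}=2V_{uv}(a)-V_{uv}(a+b)-V_{uv}(a-b)\le0$, where $a=a_j-a_l$ and $b$ is the grid spacing. Enforce $x_{v,j+1}\le x_{v,j}$ by adding $\lambda x_{v,j+1}(1-x_{v,j})$ to the energy and letting $\lambda\to\infty$. All quadratic coefficients are nonpositive and $-2xx'=|x-x'|-x-x'$, so the law has the form~\eqref{eq:ising}. Finally, $\phi_v(z_v)$ is a convex combination of the $x_{v,j}$ and of two spins frozen at $0$ and $1$ by large fields.
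\end{proof}

Thus the class contains the labels obtained by thresholding the GRF of~\cite{GaddeOrtega}, with or without added Gaussian noise. It also contains labels obtained from total variation and double-well priors. For a centered GRF thresholded at zero, $\Km_{uv}$ is $\frac1{2\pi}$ times the arcsine of the correlation of $z_u$ and $z_v$. For~\eqref{eq:ising} with zero field, $\Km$ can be estimated in polynomial time~\cite{JerrumSinclair,RandallWilson}.

We will use the following reduction. Let $\fv$ be attractive and let $Y$ be an $m$-bit observation. By Skorokhod's theorem, we can couple the approximating ferromagnets to $\fv$ so that $\Am\xv\to\fv$ in $L^2$. Draw each $\xv$ conditionally independently of $Y$ given $\fv$. The data processing inequality then gives
\begin{equation}
I(\xv;Y)\le m\ln 2 .
\label{eq:info}
\end{equation}

\section{Sampling Theory and Inference over Attractive Fields}

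\subsection{Linear Reconstruction versus Bayes Inference}

For $0<\theta\le1$, let
\[
\psi(\theta)=5\,\theta^{1/3}\big(3+\ln(1/\theta)\big).
\]

\begin{theorem}[Sampling theorem]
\label{th:main}
Let $\fv$ be attractive, let $n\ge m\ge1$, and let $Y$ be any $m$-bit observation. Then
\[
E_{\rm G}(n)\le\mmse(Y)+\psi(m/n),\qquad
E_{\rm BL}(n)\le\mmse(Y)+2\psi(m/n).
\]
\end{theorem}

The posterior means $\E[\fv\mid Y=y]$ can span a space of dimension exponential in $m$. We must show that most of their energy lies in $O(m)$ dimensions. This takes three lemmas. The first shows that certain recombinations of the posteriors are on average no farther from the prior than the posteriors themselves. The second uses this to show that most spins depend on $Y$ in nearly the same way as some earlier spin. The third turns that into a bound on rank.

\subsection{A Folding Inequality}

Let $\xv$ be a ferromagnet with law $\mu$, with its spins numbered in any order. Let $Y$ have law $P$ and finite support $\Omega$. For $X,Z\subseteq\Omega$, put $d(X,Z)=P(X\triangle Z)$.

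We sample from all the posteriors at once. Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1)$. For every $y\in\Omega$, define recursively
\begin{equation}
p_j(y)=\Pr\big(x_j=1\mid Y=y,\ \xv_{<j}=\xv_{<j}(y)\big),\qquad x_j(y)=\one[U_j<p_j(y)].
\label{eq:coupling}
\end{equation}
Then $\xv(y)$ has the law of $\xv$ given $Y=y$. Spin $j$ is described by the random set $X_j=\{y:x_j(y)=1\}$, and
\begin{equation}
\E P(X_j)=\E x_j,\qquad \E\, d(X_i,X_j)=\E|x_i-x_j| .
\label{eq:moments}
\end{equation}

Call a real function $D$ on subsets of $\Omega$ \emph{admissible} if it is $1$-Lipschitz for $d$ and $D(\emptyset)=D(\Omega)=0$. Let $\zeta$ be a uniform sign and let $t$ be uniform on $[0,1)$, independent of each other and of the $U_j$. Define
\[
\Phi_D(X)=\one\big[t<P(X)+\zeta D(X)\big].
\]
This function has three properties, where probabilities are over $(\zeta,t)$:
\begin{itemize}
\item[(F1)] $\Phi_D(X)\le\Phi_D(Z)$ whenever $X\subseteq Z$;
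\item[(F2)] $\Pr(\Phi_D(X)=1)=P(X)$;
\item[(F3)] $\Pr(\Phi_D(X)\ne\Phi_D(Z))\le d(X,Z)$.
\end{itemize}
Indeed, $X\subseteq Z$ implies $|D(Z)-D(X)|\le P(Z)-P(X)$. So $P\pm D$ are nondecreasing and take values in $[0,1]$, which gives (F1) and (F2). For (F3), put $a=P(X)-P(Z)$ and $b=D(X)-D(Z)$. The probability equals $\frac12(|a+b|+|a-b|)=\max(|a|,|b|)\le d(X,Z)$.

We allow $D$ to be built as the sampling proceeds. Let $\xi=(\xi_j)$ be uniform signs, independent of each other and of everything above. A \emph{folding rule} is a sequence of admissible functions $D_j$ such that $D_j$ is determined by $(\xi,U_{<j})$ and $D_j(X_i)=D_i(X_i)$ for all $i<j$. It defines a configuration $\tilde\xv$ and two sequences of probabilities:
\[
\tilde x_j=\Phi_{D_j}(X_j),\qquad
\tilde p_j=\Pr(\tilde x_j=1\mid\zeta,t,\xi,U_{<j}),\qquad
q_j=\mu(x_j=1\mid\xv_{<j}=\tilde\xv_{<j}).
\]

\begin{lemma}[Folding inequality]
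\label{lem:fold}
For every folding rule, the conditional law $\tilde\mu$ of $\tilde\xv$ given $(\zeta,t,\xi)$ satisfies
\[
\E\KL(\tilde\mu\,\|\,\mu)\le\sum_j\E\kl(\tilde p_j,q_j)\le I(\xv;Y).
\]
\end{lemma}

\begin{proof}
We first compare energies. For $i<j$ we have $\tilde x_i=\Phi_{D_j}(X_i)$. Hence (F2), (F3) and~\eqref{eq:moments} give $\E\tilde x_j=\E x_j$ and $\E|\tilde x_i-\tilde x_j|\le\E|x_i-x_j|$. Since $w_{ij}\ge0$,
\begin{equation}
\E[-\ln\mu(\tilde\xv)]\le\E[-\ln\mu(\xv)]=H(\xv).
\label{eq:energy}
\end{equation}

Next we compare entropies. Fix $\xi$ and $U_{<j}$, which fixes $p_j$ and $D_j$. When $U_j=u$, the set $X_j$ equals $X(u)=\{y:p_j(y)>u\}$. This set shrinks as $u$ grows and is a right-continuous step function of $u$. By (F1), for each $(\zeta,t)$ the values of $u$ with $\Phi_{D_j}(X(u))=1$ form the interval $[0,\tilde p_j)$. By (F2), for every $u\in[0,1)$,
\[
\Pr_{\zeta,t}(\tilde p_j>u)=P(X(u))=P\{y:p_j(y)>u\}.
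\]
So $\tilde p_j$ has the same distribution as $p_j(y)$ with $y\sim P$. Therefore
\begin{equation}
\sum_j\E H_b(\tilde p_j)=\sum_jH(x_j\mid\xv_{<j},Y)=H(\xv\mid Y).
\label{eq:entropy}
\end{equation}

Finally, $\tilde\xv_{<j}$ is determined by $(\zeta,t,\xi,U_{<j})$. Factoring $\mu$ into its conditional probabilities gives
\[
\E[-\ln\mu(\tilde\xv)]=\sum_j\E\big[\kl(\tilde p_j,q_j)+H_b(\tilde p_j)\big].
\]
Together with~\eqref{eq:energy} and~\eqref{eq:entropy}, this proves the second inequality. For the first, write $\E\KL(\tilde\mu\|\mu)=\E[-\ln\mu(\tilde\xv)]-H(\tilde\xv\mid\zeta,t,\xi)$. Conditioning reduces entropy, so $H(\tilde\xv\mid\zeta,t,\xi)\ge\sum_j\E H_b(\tilde p_j)$.
\end{proof}

\subsection{Information and Effective Bandwidth}

If $X_j$ is far from all earlier sets, a folding rule has freedom in choosing its value there. It can use that freedom to write the sign $\xi_j$ into $\tilde\xv$, and Lemma~\ref{lem:fold} limits how often this can happen. Define
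\[
\Zc_j=\{\emptyset,\Omega,X_1,\ldots,X_{j-1}\},\qquad
\Delta_j=\min_{Z\in\Zc_j}d(X_j,Z),\qquad
\beta_j(a)=\Pr(\Delta_j\ge a\mid U_{<j}).
\]

\begin{lemma}
\label{lem:new}
For every $a>0$, we have $\sum_j\E\,\beta_j(a)^2\le2I(\xv;Y)/a^2$.
\end{lemma}

\begin{proof}
Start with $D_0=0$. Given an admissible $D_{j-1}$ with values in $[0,a]$, form the two extreme Lipschitz extensions~\cite{McShane} of its restriction to $\Zc_j$:
\begin{align*}
D_j^-(X)&=\max\Big\{0,\ \max_{Z\in\Zc_j}\big(D_{j-1}(Z)-d(X,Z)\big)\Big\},\\
D_j^+(X)&=\min\Big\{a,\ \min_{Z\in\Zc_j}\big(D_{j-1}(Z)+d(X,Z)\big)\Big\}.
\end{align*}
Both are admissible and agree with $D_{j-1}$ on $\Zc_j$, and $0\le D_j^-\le D_{j-1}\le D_j^+\le a$. If $X$ is at distance at least $a$ from $\Zc_j$, then $D_j^+(X)-D_j^-(X)=a$. Let $D_j$ be $D_j^+$ or $D_j^-$ according to $\xi_j$. This is a folding rule.

Let $\tilde p_j^{\pm}$ be the corresponding two values of $\tilde p_j$. These and $q_j$ depend only on $(\zeta,t,\xi_{<j},U_{<j})$. Integrating over $t$,
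\[
\Big|\int_0^1(\tilde p_j^+-\tilde p_j^-)\,dt\Big|
=\E\big[D_j^+(X_j)-D_j^-(X_j)\mid\xi_{<j},U_{<j}\big]\ge a\beta_j(a).
\]
By Pinsker's inequality, the average of $\kl(\tilde p_j,q_j)$ over $\xi_j$ is at least
\[
(\tilde p_j^+-q_j)^2+(\tilde p_j^--q_j)^2\ge\tfrac12(\tilde p_j^+-\tilde p_j^-)^2 .
\]
Jensen's inequality now gives $\E\kl(\tilde p_j,q_j)\ge\frac12a^2\,\E\beta_j(a)^2$. Sum over $j$ and apply Lemma~\ref{lem:fold}.
\end{proof}

\begin{lemma}
\label{lem:rank}
Under the assumptions of Theorem~\ref{th:main}, let $\gv=\E[\fv\mid Y]$ and $\Qm=\frac1N\E[\gv\gv^\top]$. Then
\[
\tr\big[\Qm(\Id+n\Qm)^{-1}\big]\le\psi(m/n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to spins.} The left side is continuous in $\Qm$, so by Section~\ref{sec:model} we may assume $\fv=\Am\xv$ and~\eqref{eq:info}. All inner products and norms below are in $L^2(P)$. Put
\[
F_i(y)=\E[x_i\mid Y=y],\qquad \pi_i=\frac1N\sum_v\Am_{vi},\qquad \Mm=\sum_i\pi_i\,F_i\otimes F_i .
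\]
The matrix $\Qm$ has the same nonzero eigenvalues as $\frac1N\sum_vg_v\otimes g_v$. Since $g_v=\sum_i\Am_{vi}F_i$, Jensen's inequality shows that this operator is at most $\Mm$. It therefore suffices to bound $\eta=\tr[\Mm(\Id+n\Mm)^{-1}]$.

Let $s_i=(\Id+n\Mm)^{-1}F_i$. Then $\sum_i\pi_i\,s_i\otimes s_i=\Mm(\Id+n\Mm)^{-2}$. So for every $G\in L^2(P)$,
\begin{equation}
\sum_i\pi_i\langle s_i,F_i\rangle=\eta,\qquad
\sum_i\pi_i\|s_i\|^2\le\eta,\qquad
\sum_i\pi_i\langle s_i,G\rangle^2\le\frac{\|G\|^2}{4n}.
\label{eq:bessel}
\end{equation}
Set
\[
\theta=\frac mn,\qquad \ell=1+\tfrac13\ln\frac1\theta,\qquad \gamma=\theta^{1/3}\ell,\qquad
k=\Big\lceil\frac{2m}{\gamma^2}\Big\rceil,\qquad \Lambda=\Big\lceil\log_2\frac1\gamma\Big\rceil .
\]
Since $u\ln(e/u)\le1$ on $(0,1]$, we have $\theta^{1/3}\le\gamma\le1$. Hence $\ln(e/\gamma)\le\ell$, $\Lambda\le\frac32\ell$ and $k\le3m/\gamma^2$.

\emph{Step 2: a random order.} Draw $i_1,\ldots,i_k$ independently from $\pi$. Run~\eqref{eq:coupling} with these spins first, in order of first appearance. From now on $X_j$ denotes the set of spin $i_j$. Define $\Zc_j$, $\Delta_j$ and $\beta_j$ as before, conditionally on the list. A repeated spin has $\Delta_j=0$. Thus Lemma~\ref{lem:new} gives
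\begin{equation}
\Big(\frac1k\sum_{j\le k}\E\,\beta_j(a)^2\Big)^{1/2}\le\min(1,\gamma/a).
\label{eq:beta}
\end{equation}
Let $Z_j$ be an element of $\Zc_j$ nearest to $X_j$. Given the list, the indicator function $\one_{X_j}$ has mean $F_{i_j}$. Therefore
\begin{equation}
\eta=\frac1k\sum_j\E\langle s_{i_j},\one_{X_j}-\one_{Z_j}\rangle+\frac1k\sum_j\E\langle s_{i_j},\one_{Z_j}\rangle .
\label{eq:split}
\end{equation}
We have $\|\one_{X_j}-\one_{Z_j}\|=\sqrt{\Delta_j}$. By Cauchy--Schwarz, \eqref{eq:bessel} and~\eqref{eq:beta}, the first term of~\eqref{eq:split} is at most
\begin{equation}
\int_0^\infty\frac1k\sum_j\E\big[\|s_{i_j}\|\,\beta_j(u^2)\big]\,du
\le\sqrt\eta\int_0^\infty\min(1,\gamma/u^2)\,du=2\sqrt{\eta\gamma}.
\label{eq:first}
\end{equation}

\emph{Step 3: chaining.} Join $\emptyset$ to $\Omega$, and join $X_l$ to $Z_l$ for each $l<j$. This connects $\Zc_j$ with total length $\tau_j=1+\sum_{l<j}\Delta_l$. By~\eqref{eq:beta},
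\begin{equation}
\E\tau_j\le1+k\int_0^1\min(1,\gamma/a)\,da=1+k\gamma\ln(e/\gamma)\le\frac{4m\ell}{\gamma}=4n\theta^{2/3}.
\label{eq:tree}
\end{equation}
Fix $X_1,\ldots,X_{j-1}$. Let $\Nc_0=\{\emptyset\}$. For $1\le l\le\Lambda$, let $\Nc_l$ be a maximal subset of $\Zc_j$ whose pairwise distances exceed $2^{-l}$. Every element of $\Zc_j$ is within $2^{-l}$ of $\Nc_l$, also for $l=0$. A closed walk of length $2\tau_j$ visits all of $\Zc_j$, so $|\Nc_l|\le2^{l+1}\tau_j$.

Link each $Z\in\Nc_l$ to a nearest $Z'\in\Nc_{l-1}$, and let $\Gc_l$ be the set of differences $\one_Z-\one_{Z'}$. Each has squared norm at most $2^{1-l}$, so $\sum_{G\in\Gc_l}\|G\|^2\le4\tau_j$. For any $Z\in\Zc_j$, following the links writes $\one_Z$ as a sum of one element from each $\Gc_l$ and a remainder of squared norm at most $2^{-\Lambda}\le\gamma$. Hence, for every spin $i$,
\[
\max_{Z\in\Zc_j}\langle s_i,\one_Z\rangle\le\sqrt\gamma\,\|s_i\|+\sum_{l=1}^{\Lambda}\Big(\sum_{G\in\Gc_l}\langle s_i,G\rangle^2\Big)^{1/2}.
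\]
The index $i_j$ is independent of $X_1,\ldots,X_{j-1}$. Average over it using~\eqref{eq:bessel}, and then use~\eqref{eq:tree}:
\begin{equation}
\E\langle s_{i_j},\one_{Z_j}\rangle\le\sqrt{\eta\gamma}+\Lambda\,\E\sqrt{\tau_j/n}\le\sqrt{\eta\gamma}+3\gamma .
\label{eq:second}
\end{equation}
Equations~\eqref{eq:split}, \eqref{eq:first} and~\eqref{eq:second} give $\eta\le3\sqrt{\eta\gamma}+3\gamma\le\frac12\eta+\frac{15}2\gamma$. So $\eta\le15\gamma=\psi(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The vectors $\gv$ and $\fv-\gv$ satisfy $\E[(\fv-\gv)\gv^\top]=0$. So for every symmetric $\Bm$ with $0\preceq\Bm\preceq\Id$,
\begin{equation}
\frac1N\E\|(\Id-\Bm)\fv\|^2\le\mmse(Y)+\tr\big[(\Id-\Bm)^2\Qm\big].
\label{eq:bias}
\end{equation}
Let $v_1,\ldots,v_n$ be uniform samples and put $\fv'=\frac Nn\sum_jf_{v_j}\ev_{v_j}$. Given $\fv$, this vector has mean $\fv$ and covariance at most $\frac Nn\Id$. Take $\Bm=n\Qm(\Id+n\Qm)^{-1}$. For each choice of nodes, \eqref{eq:map} is at least as accurate as the linear estimate $\Bm\fv'$. Therefore
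\[
E_{\rm G}(n)\le\mmse(Y)+\tr\big[(\Id-\Bm)^2\Qm\big]+\frac1n\tr\Bm^2=\mmse(Y)+\tr\big[\Qm(\Id+n\Qm)^{-1}\big].
\]
Lemma~\ref{lem:rank} gives the first claim.

For the second, let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Qm$, and let $r$ count those that are at least $1/n$. Apply~\eqref{eq:bias} with $\Bm$ the projector onto the first $r$ eigenvectors of $\Qm$. The left side is at least $T(r)$, so
\[
T(r)+\frac rn\le\mmse(Y)+\sum_i\min\Big(\nu_i,\frac1n\Big)\le\mmse(Y)+2\sum_i\frac{\nu_i}{1+n\nu_i}.
\]
Now use Lemma~\ref{lem:rank} and~\eqref{eq:bl}.
\end{proof}

\subsection{Nearest Neighbours and Classification Error}

When the competitor classifies accurately, a different folding rule gives a sharper bound.

\begin{theorem}
\label{th:nn}
Let $\fv$ be binary and attractive. Suppose that a classifier $\hat\fv(Y)$ based on an $m$-bit observation misclassifies an expected fraction $\varepsilon$ of the nodes. Then for every $n\ge1$,
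\[
T(n)\le E_{\rm G}(n)\le E_{\rm NN}(n)\le5\varepsilon+\frac{2m}{n}.
\]
\end{theorem}

\begin{proof}
The first inequality is~\eqref{eq:rank}. The second holds because the nearest neighbour rule is affine in the samples.

Take any list of nodes $v_1,\ldots,v_k$. Let $e_j$ be the error probability of the classifier at $v_j$. Let $d_j$ be the smallest probability with which $f_{v_j}$ disagrees with $0$, with $1$, or with some $f_{v_l}$, $l\ne j$. We claim that
\begin{equation}
\sum_jd_j\le5\sum_je_j+2m .
\label{eq:packing}
\end{equation}
For $k=n+1$ independent uniform nodes, $\E d_j=E_{\rm NN}(n)$ and $\E e_j=\varepsilon$. So the claim proves the theorem.

Since $\fv$ is binary, the approximations of Section~\ref{sec:model} satisfy $\sum_i\Am_{vi}\Pr(x_i\ne f_v)=\E|(\Am\xv)_v-f_v|\to0$. Thus each $f_v$ is approximated by a single spin. Both sides of~\eqref{eq:packing} are continuous under this approximation. We may therefore assume that each $f_{v_j}$ is a spin of a ferromagnet satisfying~\eqref{eq:info}.

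Put $a_j=(d_j/2-e_j)_+$ and $\Tc=\{j:a_j>0\}$. The entries in $\Tc$ are distinct spins, because they have $d_j>0$, and we index these spins by $j$. Let $C_j=\{y:\hat f_{v_j}(y)=1\}$, so that $\E\,d(X_j,C_j)=e_j$. For distinct $j,l\in\Tc$, the triangle inequality gives
\[
d(C_j,C_l)\ge a_j+a_l,\qquad a_j\le P(C_j)\le1-a_j .
\]
Define
\[
D(X)=\sum_{j\in\Tc}\xi_j\big(a_j-d(X,C_j)\big)_+ .
\]
At most one term is nonzero at any $X$, and none is nonzero at $\emptyset$ or $\Omega$. If term $j$ is nonzero at $X$ and term $l\ne j$ is nonzero at $Z$, then
\[
|D(X)-D(Z)|\le a_j+a_l-d(X,C_j)-d(Z,C_l)\le d(X,Z).
\]
In all other cases only one term contributes to $D(X)-D(Z)$. So $D$ is admissible, and we use it at every step of the folding rule.

Let $\Ac=\{j\in\Tc:|t-P(C_j)|<a_j\}$ and $R=\E|\Ac|=2\sum_ja_j$. Since $D(C_j)=\xi_ja_j$, every $j\in\Ac$ has $\Phi_D(C_j)=\one[\xi_j=\zeta]$. Let $W$ count the $j\in\Ac$ with $\tilde x_j=\one[\xi_j=\zeta]$. By (F3), $\Pr(\tilde x_j\ne\Phi_D(C_j))\le e_j$. Hence $\E W\ge R-\sum_je_j$.

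Now fix $(\zeta,t)$. Let $\alpha$ be the law of $(\xi,\tilde\xv)$, and let $\alpha_0$ be the product of the law of $\xi$ with $\mu$. Under $\alpha_0$ the count $W$ is binomial with parameters $|\Ac|$ and $1/2$. The variational inequality for relative entropy gives
\[
(\ln3)\,\E_\alpha W\le\KL(\alpha\|\alpha_0)+\ln\E_{\alpha_0}3^W=\KL(\alpha\|\alpha_0)+|\Ac|\ln2 .
\]
Average over $(\zeta,t)$ and apply Lemma~\ref{lem:fold}:
\[
\Big(R-\sum_je_j\Big)\ln3\le m\ln2+R\ln2 .
\]
Thus $R\le3\sum_je_j+2m$. Since $\sum_jd_j\le R+2\sum_je_j$, the claim follows.
\end{proof}

\subsection{Consequences for Active Semi-supervised Classification}

Let $E^*(m)$ be the least mean squared error of any learner that adaptively queries $m$ labels. Theorem~\ref{th:main}, \eqref{eq:rank} and~\eqref{eq:bl} bound it on both sides by the spectrum of $\Km$.

\begin{corollary}
\label{cor:nyquist}
For every binary attractive signal and all integers $n\ge m\ge1$ and $r\ge0$,
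\[
T(n)-\psi(m/n)\le E^*(m)\le T(r)+r/m .
\]
\end{corollary}

So the error attainable with a given number of labels is, approximately, the energy outside a band of proportional width. In particular, a sequence of binary attractive signals can be recovered with vanishing error from $o(N)$ adaptive queries if and only if $T(r)\to0$ for some $r=o(N)$. A $V$-optimal set of size $n$ is at least as good as a random one, so it inherits the guarantees of both theorems.

The Gaussian formula also approximates the exact posterior probabilities computed from the \emph{same} samples, except at a bounded number of scales.

\begin{corollary}
Let $\fv$ be binary and attractive, and let $0<\eta\le1/2$. Let $\Sc$ consist of $2^j$ uniform samples and let $\hat\fv$ be given by~\eqref{eq:map}. Then
\[
\frac1N\,\E\big\|\hat\fv-\E[\fv\mid\Sc,\fv_\Sc]\big\|^2\le\eta
\]
for all but $O(\eta^{-1}\log\eta^{-1})$ integers $j\ge0$. The implied constant is absolute.
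\end{corollary}

\begin{proof}
Let $b_j$ be the Bayes error from $2^j$ uniform samples. It is nonincreasing in $j$ and at most $1/4$. By orthogonality, the left side equals $E_{\rm G}(2^j)-b_j$. Choose $s=O(\log\eta^{-1})$ with $\psi(2^{-s})\le\eta/2$. If the bound fails at some $j\ge s$, then Theorem~\ref{th:main} gives $b_{j-s}-b_j>\eta/2$. These differences sum to at most $s/4$. So there are at most $s+s/(2\eta)$ exceptions.
\end{proof}

\section{Related Work}

The GRF was introduced into semi-supervised learning as a relaxation of a binary field~\cite{Zhu}. The $V$- and $\Sigma$-optimality criteria~\cite{Ji,Ma} and the results of~\cite{GaddeOrtega} measure error inside that Gaussian model. Adaptive rules that approximate inference in the binary field are developed in~\cite{Jun,Berberidis}, and Bayesian models with a latent continuous field in~\cite{Bertozzi}. We know of no earlier bound that compares linear reconstruction with the best adaptive learner for such labels, uniformly over graphs and temperatures.

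For the zero-field Ising model on a tree, a linear statistic attains the threshold for reconstructing the root~\cite{EKPS}. Galicza and Pete~\cite{GaliczaPete} study when a global function of a spin system can be reconstructed from a sparse set of spins. For arbitrary binary signals, the chain rule argument behind the pinning lemma~\cite{Montanari,RaghavendraTan} shows that random samples compete with any short observation, provided they are decoded by exact Bayes inference. That argument also applies to parities, so it cannot give linearity or low rank. Theorem~\ref{th:nn} resembles the bound of Cover and Hart~\cite{CoverHart}. Their bound is asymptotic for a fixed distribution, whereas ours holds at every sample size with a rate independent of the graph.

Lemma~\ref{lem:fold} draws on two earlier ideas. The first is the sequential monotone coupling used by Gozlan, Roberto, Samson and Tetali~\cite{Gozlan} in their entropy proof of the four functions theorem~\cite{AhlswedeDaykin}. The rule $D=0$ simply sorts the configurations, as in that theorem and its extension to many functions~\cite{AharoniKeich}. The second is due to \v{Z}ivn\'y, Cohen and Jeavons~\cite{Zivny}. They showed that the maps on tuples of bits that never increase a pairwise submodular energy are those that preserve the number of ones and do not increase Hamming distance. Properties (F2) and (F3) are these two conditions. Their result concerns minimum energy. Our additions are the corresponding entropy inequality at positive temperature, and the construction of such maps from Lipschitz functions chosen during the sampling. The chaining in Lemma~\ref{lem:rank} follows the classical method of~\cite{Dudley}.

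\section{Examples}

The parities in the introduction show that some assumption on the model is needed. There $N=2^m-1$ and $m$ samples give zero error, while $\Km=\frac14\Id$ and $E_{\rm G}(n)\ge\frac14(1-n/N)$. We now test the rates within the attractive class.

Let $b$ be a bit with $\Pr(b=1)=\rho$. If $b=0$, let $x_1=\dots=x_k=0$. If $b=1$, let them be independent fair bits. This vector is attractive: use the energy $\lambda\sum_ix_i(1-b)$ with $\lambda\to\infty$, and a suitable field on $b$. Querying $b$, and then all the $x_i$ if $b=1$, reveals the whole vector with $m=1+\rho k$ queries on average. We take $n\ge m\ge2$.

First let $\fv=(b,x_1,\ldots,x_k)$ with $k=2n$. The adaptive learner has $\varepsilon=0$. Any $n$ samples chosen in advance miss at least $n$ of the $x_i$, and every classifier errs on each of these with probability at least $\rho/2$. Hence
\[
E_{\rm NN}(n)\ge\frac{n}{2n+1}\cdot\frac\rho2\ge\frac{m-1}{12n}.
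\]
So the term $2m/n$ in Theorem~\ref{th:nn} is optimal up to a constant.

Next suppose that $k=\sqrt{(m-1)n}$ is an integer, so that $\rho=k/n$. Let $\fv$ consist of $c$ copies of each $x_i$, each flipped independently with probability $1/4$. This signal is attractive, since a noisy copy is a spin attached by one edge. The $m$-bit observation $Y=(x_1,\ldots,x_k)$ has $\mmse(Y)=3/16$.

A copy of $x_i$ equals $\frac14+\frac12x_i$ plus uncorrelated noise of variance $3/16$. The vector $(x_i/2)_i$ has covariance at least $\frac{\rho}{16}\Id$. If $n_i$ copies of $x_i$ are sampled, every affine estimate of $x_i/2$ therefore has error at least $(16/\rho+16n_i/3)^{-1}$. Since $\sum_in_i\le n$, convexity gives
\[
\liminf_{c\to\infty}E_{\rm G}(n)-\mmse(Y)\ge\frac1{16}\Big(\frac1\rho+\frac{n}{3k}\Big)^{-1}=\frac3{64}\sqrt{\frac{m-1}{n}} .
\]
So the exponent $1/3$ in Theorem~\ref{th:main} cannot be raised above $1/2$.

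\section{Conclusion and Future Work}

We extended the probabilistic form of graph sampling theory from Gaussian fields to attractive pairwise fields. In this class, adaptive sampling and exact inference can be replaced, to any fixed accuracy, by non-adaptive samples and a linear filter at a constant oversampling factor. The spectrum of the covariance governs what any learner can achieve.

The best exponent in Theorem~\ref{th:main} remains open between $1/3$ and $1/2$, and its constant is too large for direct numerical use. Our proof relies on the values being ordered, so it does not cover the Potts model with three or more classes. It would also be useful to know when the eigenvectors of $\Km$ can be replaced by those of the graph Laplacian.

\end{document}
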